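\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\BOX}{\hfill\rule{2.2mm}{2.2mm}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A short proof that RCPLD is a constraint qualification\\ for disjunctive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Xu and Ye proved that their relaxed constant positive linear dependence condition (RCPLD) for disjunctive systems is a constraint qualification for M-stationarity. We give a short proof of this theorem in full generality. Projecting out the equality constraints turns RCPLD into a single inequality, and the theorem then follows from a quadratic penalty and the classical theorem of Carath\'eodory. The same inequality gives a self-contained proof of their error bound under the piecewise RCPLD. When each inequality constraint function is smooth or convex, it also shows that RCPLD itself implies the error bound, which answers a question they left open.

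\medskip
\noindent{\bf Key Words.} RCPLD, disjunctive system, M-stationarity, error bound.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification.} 49J52, 90C31, 90C33.

\section{Introduction}

We study the set $\F$ of solutions of
\begin{equation}\label{sys}
g(x)\le 0,\quad h(x)=0,\quad \Phi_i(x)\in\Gamma_i,\quad i=1,\dots,l.
\end{equation}
Here $g:\R^d\to\R^n$ is locally Lipschitz, $h:\R^d\to\R^m$ and $\Phi_i:\R^d\to\R^{p_i}$ are smooth (that is, $C^1$), and every $\Gamma_i$ is a finite union of convex polyhedra. Complementarity, vanishing and switching constraints all have this form.

The relaxed constant positive linear dependence condition (RCPLD) is due to Andreani et al.\ \cite{AHSS} for smooth nonlinear programs. Xu and Ye extended it to nonsmooth systems in \cite{XY20}, and in \cite{XY} they found a weaker version adapted to \eqref{sys}. Their main theorem \cite[Theorem 3.1]{XY} says that under this version every local minimizer of a Lipschitz function on $\F$ is Mordukhovich (M-) stationary. They also obtained a local error bound from a piecewise form of the condition \cite[Theorem 4.2]{XY}, and left open whether RCPLD itself gives one. Xiao and Ye \cite{XiaoYe} showed that it does for unions of subspaces. Both papers suggest that the general answer is negative.

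The proof of the main theorem in \cite{XY} adds a slack variable and penalizes the lifted problem. It passes from limiting normals to regular normals at a second sequence of points, applies the extended Carath\'eodory lemma of \cite{AHSS} in the lifted space, and carries linear independence back to $\R^d$. It is written for one disjunctive constraint, with $g$ and $h$ referred to \cite{XY20}. The shortest related argument we know goes through asymptotic stationarity; see Mehlitz \cite{M20} and Jia et al.\ \cite[Lemma 2.7]{JKMW}. That lemma assumes smooth constraints and a condition of the stronger type in \cite{XY20}. It too uses the extended Carath\'eodory lemma, and it needs slack variables to reach \eqref{sys}.

To see our approach, take smooth constraints $g(x)\le0$, $h(x)=0$, and let $P(x)$ be the orthogonal projector onto $\ker\nabla h(x)$. By compactness, RCPLD at $\bar x$ gives $c>0$ such that, for $x$ near $\bar x$,
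\[
\Big\|\sum_{i\in I}t_iP(x)\nabla g_i(x)\Big\|\ge c\sum_{i\in I}t_i\qquad(t\ge0)
\]
whenever the indices in $I$ are active at $\bar x$ and the vectors $P(x)\nabla g_i(x)$ are linearly independent. Carath\'eodory's theorem supplies the independence, and so the inequality bounds the multipliers. A disjunctive constraint fits the same pattern. The vector from a nearest point of $\Gamma_i$ to $\Phi_i(x)$ is already a regular normal, and the generators of that normal cone act as ordinary inequality constraints.

The contributions are the following.
\begin{itemize}
\item We prove the main theorem of \cite{XY}, with all constraints present, in about a page (Lemma \ref{key} and Theorem \ref{main}). The proof has no slack variable, no second sequence of points, no extended Carath\'eodory lemma and no equality multipliers to bound.
\item From the same lemma we derive the error bound under the piecewise RCPLD (Theorem \ref{piece}). We do not need the persistence of RCPLD \cite[Proposition 3.1]{XY}, its transfer to a lifted system \cite[Lemma 4.1]{XY}, the stationarity theorem, or the error bound of \cite{XY20}.
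\item We show that RCPLD alone gives the error bound if each $g_i$ is smooth or convex (Theorem \ref{full}).
\end{itemize}

Two ingredients of the first proof are inherited. The penalty method for multiplier rules is classical \cite{McS}, and Mehlitz \cite[Proposition 2.2]{M21} applies it to the squared distance from a convex polyhedron. Combining it with linearly independent representations and a normalization argument is the method of \cite{AHSS}, followed in \cite{JKMW,XY20,XY}. What we add is the reduction after which these two ingredients suffice.

Section 2 collects background. Section 3 proves the main theorem and uses nothing that comes later. Section 4 treats error bounds, Section 5 specializes to complementarity constraints, and Section 6 concludes.

All norms are Euclidean, $d_C$ is the distance to a set $C$, and $g^+:=\max\{g,0\}$ componentwise. We write $\mathcal G(A^I,A^E):={\rm cone}(A^I)+{\rm span}(A^E)$. Linear dependence refers to indexed families. Throughout, $\bar x\in\F$ is fixed, $\bar y_i:=\Phi_i(\bar x)$ and $\bar I_g:=\{i:g_i(\bar x)=0\}$.

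\section{Preliminaries}

As in \cite{RW}, $\partial$ is the limiting subdifferential, and $\hN$ and $\N$ are the regular and limiting normal cones. The main theorem uses three textbook facts.
\begin{itemize}
\item[(F1)] For locally Lipschitz functions, $\partial\phi$ is nonempty-valued, locally bounded and has closed graph; $0\in\partial\phi(x)$ at a local minimizer; $\partial(\phi_1+\phi_2)\subseteq\partial\phi_1+\partial\phi_2$; and $\partial(\sigma\circ\phi)(x)=\sigma'(\phi(x))\partial\phi(x)$ if $\sigma$ is smooth and nondecreasing near $\phi(x)$ \cite[Chapters 8--10]{RW}.
\item[(F2)] If $y$ is a point of a closed set $\Gamma$ nearest to $p$, then $p-y\in\hN_\Gamma(y)$ \cite[Example 6.16]{RW}.
\item[(F3)] (Carath\'eodory) A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent, possibly empty, subfamily.
\end{itemize}

If $\Gamma=\bigcup_rC_r$ is a finite union of convex polyhedra, the definition of regular normals gives $\hN_\Gamma(y)=\bigcap_{r:\,y\in C_r}\N_{C_r}(y)$. So only finitely many regular normal cones occur, and each is polyhedral. For each of them fix a {\em generator}, a pair of finite disjoint sets with
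\[
\hN_\Gamma(y)=\mathcal G\big(\widehat A^I_\Gamma(y),\widehat A^E_\Gamma(y)\big).
\]
Choose $\delta>0$ so that, in the open ball $\mathbb B_\delta(\bar y_i)$, each $\Gamma_i$ coincides with a cone with vertex $\bar y_i$. For $y\in\Gamma_i\cap\mathbb B_\delta(\bar y_i)$ the regular normal cone is constant on the segment $(\bar y_i,y]$, and therefore
\begin{equation}\label{incl}
\hN_{\Gamma_i}(y)\subseteq\N_{\Gamma_i}(\bar y_i).
\end{equation}
Let $A^I_{\Gamma_i}(\bar y_i)$ and $A^E_{\Gamma_i}(\bar y_i)$ be the unions of the sets $\widehat A^I_{\Gamma_i}(y)$ and $\widehat A^E_{\Gamma_i}(y)$ over these $y$. In \cite{XY} generators must also be minimal, which we shall not need. A larger $\delta$, or several generators for one cone, would only enlarge these unions and make Definition \ref{rcpld} more demanding.

\begin{defn}[M-stationarity]
Let $f$ be Lipschitz near $\bar x$. The point $\bar x$ is M-stationary for minimizing $f$ on $\F$ if there are $\lambda^g_i\ge0$, $\lambda^h_j\in\R$ and $\bar\eta_i\in\N_{\Gamma_i}(\bar y_i)$ with
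\[
0\in\partial f(\bar x)+\sum_{i\in\bar I_g}\lambda_i^g\partial g_i(\bar x)+\sum_{j=1}^m\lambda_j^h\nabla h_j(\bar x)+\sum_{i=1}^l\nabla\Phi_i(\bar x)^T\bar\eta_i .
\]
\end{defn}

\begin{defn}[Error bound property]
System \eqref{sys} has the error bound property at $\bar x$ if $d_\F\le\alpha\rho$ near $\bar x$ for some $\alpha\ge 0$, where
\[
\rho(x):=\Big(\|g^+(x)\|^2+\|h(x)\|^2+\sum_{i=1}^ld_{\Gamma_i}(\Phi_i(x))^2\Big)^{1/2}.
\]
\end{defn}

By equivalence of norms, this is the property considered in \cite{XY}. For $y=(y_1,\dots,y_l)$ with $y_i\in\Gamma_i$, let $\rho_y$ be obtained from $\rho$ by writing $\|\Phi_i(x)-y_i\|$ in place of $d_{\Gamma_i}(\Phi_i(x))$. Then $\rho\le\rho_y$, with equality at $x$ if each $y_i$ is nearest to $\Phi_i(x)$.

\section{RCPLD as a constraint qualification for disjunctive systems}

The following condition is \cite[Definition 3.1]{XY}.

\begin{defn}[MPDC-RCPLD]\label{rcpld}
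MPDC-RCPLD holds at $\bar x$ if the two conditions below are met.
\begin{itemize}
\item[{\rm(i)}] The rank of $\{\nabla h_j(x)\}_{j=1}^m$ is constant near $\bar x$.
\item[{\rm(ii)}] Let $\{\nabla h_j(\bar x)\}_{j\in J}$ be a basis of ${\rm span}\{\nabla h_j(\bar x)\}_{j=1}^m$. Take any $I\subseteq\bar I_g$, $v_i\in\partial g_i(\bar x)$, and multipliers $\lambda_i^g\ge0$, $\lambda_j^h\in\R$, $\bar\eta_i\in\N_{\Gamma_i}(\bar y_i)$, not all zero, with
\begin{equation}\label{abn}
0=\sum_{i\in I}\lambda_i^gv_i+\sum_{j\in J}\lambda_j^h\nabla h_j(\bar x)+\sum_{i=1}^l\nabla\Phi_i(\bar x)^T\bar\eta_i.
\end{equation}
If $\bar\eta_i=0$, put $A_i=\emptyset$. Otherwise take any linearly independent $A_i=A_i^I\cup A_i^E$ with $A_i^I\subseteq A^I_{\Gamma_i}(\bar y_i)$, $A_i^E\subseteq A^E_{\Gamma_i}(\bar y_i)$ and $\bar\eta_i\in\mathcal G(A_i^I,A_i^E)\subseteq\N_{\Gamma_i}(\bar y_i)$. Then, whenever $\bar x\ne x^k\to\bar x$ and $\partial g_i(x^k)\ni v_i^k\to v_i$, the family
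\begin{equation}\label{fam}
\{v_i^k\}_{i\in I}\cup\{\nabla h_j(x^k)\}_{j\in J}\cup\{\nabla\Phi_i(x^k)^T\beta\}_{\beta\in A_i,\,1\le i\le l}
\end{equation}
is linearly dependent for all large $k$.
\end{itemize}
\end{defn}

Let $P(x)$ be the orthogonal projector onto $\ker\nabla h(x)$. By (i), for $x$ near $\bar x$ the family $\{\nabla h_j(x)\}_{j\in J}$ is a basis of $\ker P(x)$. In particular $P$ is continuous near $\bar x$.

Given points $y_i\in\Gamma_i\cap\mathbb B_\delta(\bar y_i)$, put $B_i:=\widehat A^I_{\Gamma_i}(y_i)\cup\widehat A^E_{\Gamma_i}(y_i)\cup(-\widehat A^E_{\Gamma_i}(y_i))$, so that $\hN_{\Gamma_i}(y_i)={\rm cone}(B_i)$. The {\em scalar system} of $y=(y_1,\dots,y_l)$ is the family $\{q_s\}_{s\in S}$ formed by
\[
q_i:=g_i\quad(i\in\bar I_g),\qquad q_{(i,\beta)}:=\langle\beta,\Phi_i(\cdot)-\bar y_i\rangle\quad(1\le i\le l,\ \beta\in B_i).
\]
There are only finitely many scalar systems. Condition (ii) is used in this paper only through the next lemma.

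\begin{lemma}\label{key}
Let MPDC-RCPLD hold at $\bar x$ and let $\{q_s\}_{s\in S}$ be a scalar system. There are $c>0$ and an open ball $U$ centered at $\bar x$ such that
\[
\Big\|\sum_{s\in T}t_sa_s\Big\|\ge c\sum_{s\in T}t_s
\]
whenever $x\in U\setminus\{\bar x\}$, $T\subseteq S$, $t_s\ge0$, and the vectors $a_s\in P(x)\partial q_s(x)$, $s\in T$, are linearly independent.
\end{lemma}
{\bf Proof.}
Suppose not. Normalize $\sum t_s=1$ and pass to a subsequence. We obtain a set $T$, points $\bar x\neq x^k\to\bar x$, vectors $\partial q_s(x^k)\ni v_s^k\to v_s\in\partial q_s(\bar x)$ and a nonzero $t\ge0$ such that
\[
\{P(x^k)v_s^k\}_{s\in T}\ \mbox{ is linearly independent},\qquad P(\bar x)\sum_{s\in T}t_sv_s=0.
\]
Delete from $T$ the indices with $t_s=0$. The second relation is \eqref{abn} with a suitable $\lambda^h$ and
\[
I:=T\cap\bar I_g,\qquad\lambda_i^g:=t_i,\qquad\bar\eta_i:=\sum_{\beta:\,(i,\beta)\in T}t_{(i,\beta)}\beta .
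\]
For fixed $i$ the vectors $\beta$ in this sum are linearly independent, since their images under $P(x^k)\nabla\Phi_i(x^k)^T$ are. So $\bar\eta_i=0$ only if the sum is empty, and the multipliers are not all zero. Each such $\beta$ is an element of $\widehat A^I_{\Gamma_i}(y_i)$ or, up to sign, an element of $\widehat A^E_{\Gamma_i}(y_i)$. Collect these elements in $A_i^I$ and $A_i^E$, respectively. By \eqref{incl} these sets are admissible in (ii). Up to signs, \eqref{fam} is now $\{v_s^k\}_{s\in T}\cup\{\nabla h_j(x^k)\}_{j\in J}$. This family is linearly independent for large $k$, because the $P(x^k)v_s^k$ are independent and the remaining vectors form a basis of $\ker P(x^k)$. This contradicts (ii).
\BOX

\begin{thm}[{\cite[Theorem 3.1]{XY}}]\label{main}
Let $\bar x$ be a local minimizer on $\F$ of a function $f$ that is Lipschitz near $\bar x$. If MPDC-RCPLD holds at $\bar x$, then $\bar x$ is M-stationary.
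\end{thm}
{\bf Proof.}
Step 1: Take a closed ball $K$ centered at $\bar x$ such that $f$ is Lipschitz on $K$ and $f\ge f(\bar x)$ on $\F\cap K$. Let $x^k$ minimize
\[
f(x)+\frac k2\rho(x)^2+\frac12\|x-\bar x\|^2
\]
over $K$. The minimum is at most $f(\bar x)$. So every cluster point $x^*$ of $\{x^k\}$ satisfies $\rho(x^*)=0$ and $f(x^*)+\frac12\|x^*-\bar x\|^2\le f(\bar x)$. Hence $x^k\to\bar x$.

Let $y_i^k$ be a point of $\Gamma_i$ nearest to $\Phi_i(x^k)$. Then $y_i^k\to\bar y_i$, and $\eta_i^k:=\Phi_i(x^k)-y_i^k\in\hN_{\Gamma_i}(y_i^k)$ by (F2). The point $x^k$ remains a minimizer when $\rho$ is replaced by $\rho_{y^k}$. For large $k$, (F1) therefore gives $v_0^k\in\partial f(x^k)$ and $v_i^k\in\partial g_i(x^k)$ with $v_0^k+x^k-\bar x+kw^k=0$, where
\begin{equation}\label{w}
w^k=\sum_{i\in\bar I_g}g_i^+(x^k)v_i^k+\nabla h(x^k)^Th(x^k)+\sum_{i=1}^l\nabla\Phi_i(x^k)^T\eta_i^k .
\end{equation}
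If $x^k=\bar x$ for such a $k$, then $w^k=0$, so $0\in\partial f(\bar x)$ and we are done. Assume $x^k\ne\bar x$.

Step 2: Along a subsequence all $y^k$ have the same scalar system $\{q_s\}_{s\in S}$. Put $v^k_{(i,\beta)}:=\nabla\Phi_i(x^k)^T\beta$. Since $P(x^k)$ annihilates the middle term of \eqref{w} and $\eta_i^k\in{\rm cone}(B_i)$,
\[
-P(x^k)(v_0^k+x^k-\bar x)=\sum_{s\in S}t_s^kP(x^k)v_s^k\qquad\mbox{for some }t^k\ge0 .
\]
By (F3) we may choose $t^k$ so that the vectors $P(x^k)v_s^k$ with $t_s^k>0$ are linearly independent. The left side is bounded, so $\{t^k\}$ is bounded by Lemma \ref{key}. A further subsequence yields limits $t\ge0$, $v_0\in\partial f(\bar x)$ and $v_s\in\partial q_s(\bar x)$ with
\[
v_0+\sum_{s\in S}t_sv_s\in\ker P(\bar x)={\rm span}\{\nabla h_j(\bar x)\}_{j=1}^m .
\]
This is M-stationarity with $\lambda_i^g=t_i$ and $\bar\eta_i=\sum_{\beta\in B_i}t_{(i,\beta)}\beta$, which lies in $\N_{\Gamma_i}(\bar y_i)$ by \eqref{incl}.
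\BOX

\section{Piecewise RCPLD and RCPLD as sufficient conditions for the error bound}

We first prove an error bound for scalar systems and then deduce two theorems from it. A locally Lipschitz function is {\em regular} if its limiting and regular subdifferentials agree at every point near $\bar x$. This section needs three more standard facts, in which $\partial^c$ is Clarke's subdifferential; see \cite[Theorem 9.16]{RW} and \cite[Sections 2.3--2.4]{C}.
\begin{itemize}
\item[(F4)] If $\phi$ is regular and $x$ is near $\bar x$, then $\partial\phi(x)=\partial^c\phi(x)=-\partial^c(-\phi)(x)$ is convex, and $\phi'(x;u)=\max\{\langle v,u\rangle:v\in\partial\phi(x)\}$. For $z\neq x$ near $\bar x$, Lebourg's mean value theorem gives $\phi(z)-\phi(x)\in\langle\partial\phi(\xi),z-x\rangle$ for some $\xi$ in the open segment $(x,z)$.
\item[(F5)] Under Definition \ref{rcpld}(i), the constant rank theorem shows that near $\bar x$ the set $M:=h^{-1}(0)$ is a smooth manifold with tangent spaces $\ker\nabla h(x)$, and that $d_M(x)=O(\|h(x)\|)$.
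\item[(F6)] If $\phi_0,\dots,\phi_N$ are locally Lipschitz and a point $x$ near $\bar x$ locally minimizes $\phi_0+\max_{j\ge1}\phi_j$ on this manifold, then $0\in P(x)\big(\partial^c\phi_0(x)+{\rm conv}\bigcup_j\partial^c\phi_j(x)\big)$. The union is over the indices attaining the maximum at $x$.
\end{itemize}

Step 2 below is a nonsmooth counterpart of the passage from constant positive linear dependence to (relaxed) quasinormality \cite{AMS,RQN}. Step 3 is the usual variational argument for error bounds, as in Ioffe \cite{I}.

\begin{lemma}\label{scalar}
Let MPDC-RCPLD hold at $\bar x$, let every $g_i$ be regular, and let $\{q_s\}_{s\in S}$ be a scalar system. Put $\psi:=\max\{0,\ q_s\ (s\in S)\}$ and $\F_q:=\{x\in M:\psi(x)=0\}$. Then $d_{\F_q}(x)=O(\psi(x)+\|h(x)\|)$ near $\bar x$.
\end{lemma}
{\bf Proof.}
Take $c$ and $U$ from Lemma \ref{key}, with $U$ so small that $P$ is continuous and (F4)--(F6) apply on $U$. Put $D(x):=\prod_{s\in S}P(x)\partial q_s(x)$. For $\emptyset\ne T\subseteq S$ and $a=(a_s)$, let $\mu_T(a)$ be the distance from $0$ to ${\rm conv}\{a_s\}_{s\in T}$. It is continuous in $a$.

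Step 1: {\em Let $W$ be a connected component of $U\setminus\{\bar x\}$. Either $\mu_T=0$ on all the sets $D(x)$, $x\in W$, or $\mu_T\ge c$ on all of them.} In the first case we call $T$ {\em degenerate} on $W$. (There are two components if $d=1$ and one otherwise.)

Let $x\in W$ and $a\in D(x)$, and suppose that the point $w$ of least norm in ${\rm conv}\{a_s\}_{s\in T}$ is nonzero. Then $\langle a_s,w\rangle\ge\|w\|^2$ for $s\in T$, so $w$ is a convex combination of those $a_s$ for which equality holds. By (F3), $w=\sum t_sa_s$ with $t\ge0$ over a linearly independent subfamily of these. The inner product with $w$ gives $\sum t_s=1$, so $\|w\|\ge c$ by Lemma \ref{key}. Thus $\mu_T$ omits the interval $(0,c)$ on $D(x)$.

Consider the set of $x\in W$ such that $\mu_T=0$ somewhere on $D(x)$, and the set of $x\in W$ such that $\mu_T\ge c$ somewhere on $D(x)$. They cover $W$, are closed in $W$ by (F1), and are disjoint because $D(x)$ is convex. So one of them is empty.

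Step 2: {\em If $T$ is degenerate on $W$, then $\theta:=\min_{s\in T}q_s\le0$ on $M\cap W$ near $\bar x$.}

It suffices to treat a minimal degenerate set $T$. Suppose $M\cap W\ni z^k\to\bar x$ and $\theta(z^k)>0$. Put $r_k:=\|z^k-\bar x\|$ and let $x^k$ minimize
\[
\|x-\bar x\|+2r_k\big(1-\theta(x)/\theta(z^k)\big)^+
\]
over $M\cap{\rm cl}\,W$. Comparison with $z^k$ gives $\|x^k-\bar x\|\le r_k$ and $\theta(x^k)>0$. Since $\theta(\bar x)=0$, it follows that $x^k\in W$. Along a subsequence, $u^k:=(x^k-\bar x)/\|x^k-\bar x\|\to u$. From $h(x^k)=0$ and $q_s(x^k)>0=q_s(\bar x)$ we get
\begin{equation}\label{dir}
P(\bar x)u=u,\qquad q_s'(\bar x;u)\ge0\quad(s\in T).
\end{equation}
By (F4) and (F6), $P(x^k)u^k=\sum_{s\in T}t_s^kP(x^k)v_s^k$ with $t^k\ge0$ and $v_s^k\in\partial q_s(x^k)$. By (F3) and Lemma \ref{key} we may take $\{t^k\}$ bounded. Passing to the limit along a subsequence and taking the inner product with $u$, we find $1\le\sum_{s\in T}t_sq_s'(\bar x;u)$. So at least one inequality in \eqref{dir} is strict.

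On the other hand, $\bar x+\tau u\in W$ for small $\tau>0$. Apply the mean value theorem to $\sum_{s\in T}q_s$ on $[\bar x,\bar x+\tau u]$ and let $\tau\downarrow0$. We obtain points $W\ni\xi^k\to\bar x$ and vectors $\partial q_s(\xi^k)\ni b_s^k\to b_s\in\partial q_s(\bar x)$ with
\[
\sum_{s\in T}\langle b_s,u\rangle=\sum_{s\in T}q_s'(\bar x;u).
\]
By (F4), equality holds term by term. Step 1 applies to $(P(\xi^k)b_s^k)$, so at the limit $(P(\bar x)b_s)$ we have $\mu_T=0$, while $\mu_{T'}\ge c$ for every nonempty $T'\subsetneq T$. Hence $\sum_{s\in T}\lambda_sP(\bar x)b_s=0$ with all $\lambda_s>0$. The inner product with $u$ gives $\sum_{s\in T}\lambda_sq_s'(\bar x;u)=0$. So no inequality in \eqref{dir} is strict, a contradiction.

Step 3: For $z\in M$ near $\bar x$, let $x$ minimize $\psi+\frac c2\|\cdot-z\|$ over $M$. Then $\|x-z\|\le2\psi(z)/c$, so $x$ is near $\bar x$ as well. Suppose $\psi(x)>0$, and put $T:=\{s:q_s(x)=\psi(x)\}$. Then $x\neq\bar x$, and (F6) gives $a\in D(x)$ with $\mu_T(a)\le c/2$. By Step 1, $T$ is degenerate on the component containing $x$, which contradicts Step 2. Hence $x\in\F_q$ and $d_{\F_q}(z)\le2\psi(z)/c$. For $z\notin M$, apply this estimate at a nearest point of $M$, and use (F5) and the Lipschitz continuity of $\psi$.
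\BOX

The piecewise condition of \cite[Definition 4.1]{XY} reads as follows.

\begin{defn}[MPDC-PRCPLD]
A subsystem of \eqref{sys} is obtained by replacing each $\Gamma_i$ by one of its polyhedral pieces $C^i$ containing $\bar y_i$. The piecewise RCPLD (MPDC-PRCPLD) holds at $\bar x$ if every subsystem satisfies MPDC-RCPLD at $\bar x$.
\end{defn}

\begin{thm}[{\cite[Theorem 4.2]{XY}}]\label{piece}
If every $g_i$ is regular and MPDC-PRCPLD holds at $\bar x$, then \eqref{sys} has the error bound property at $\bar x$.
\end{thm}
{\bf Proof.}
Fix a subsystem and take its scalar system for $y=(\bar y_1,\dots,\bar y_l)$. Near $\bar y_i$ the polyhedron $C^i$ is described by the inequalities $\langle\beta,p-\bar y_i\rangle\le0$, $\beta\in B_i$. So the points of $\F_q$ near $\bar x$ belong to $\F$, and since $\bar x\in\F_q$, we have $d_\F\le d_{\F_q}$ near $\bar x$. Also $\langle\beta,p-\bar y_i\rangle\le\|\beta\|d_{C^i}(p)$ for all $p$. Lemma \ref{scalar} gives
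\[
d_\F(x)=O\Big(\|g^+(x)\|+\|h(x)\|+\sum_{i=1}^ld_{C^i}(\Phi_i(x))\Big).
\]
We finish by the decomposition argument of \cite{XY}. For $x$ near $\bar x$, a piece of $\Gamma_i$ nearest to $\Phi_i(x)$ contains $\bar y_i$. So one of the finitely many subsystems has $d_{C^i}(\Phi_i(x))=d_{\Gamma_i}(\Phi_i(x))$ for all $i$.
\BOX

We now replace the piecewise condition by RCPLD itself. The last part of the proof turns an error bound into a lower bound on a subgradient of the residual. For smooth nonlinear programs, this relation appears in Andreani et al.\ \cite{AHPS}.

\begin{thm}\label{full}
If each $g_i$ is smooth or convex and MPDC-RCPLD holds at $\bar x$, then \eqref{sys} has the error bound property at $\bar x$.
\end{thm}
{\bf Proof.}
Otherwise there are $z^k\to\bar x$ with $d_\F(z^k)>k\rho(z^k)$. Let $x^k$ minimize $\rho+\frac1k\|\cdot-z^k\|$ over $\R^d$. Then $\|x^k-z^k\|\le k\rho(z^k)<d_\F(z^k)$, so $x^k\to\bar x$ and $r_k:=\rho(x^k)>0$. Define $y_i^k$ and $\eta_i^k$ as in the proof of Theorem \ref{main}, and pass to a subsequence on which the scalar system $\{q_s\}$ of $y^k$ is fixed. Replacing $\rho$ by $\rho_{y^k}$ and using (F1), we find $w^k$ of the form \eqref{w} with $\|w^k\|\le r_k/k$.

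Since $\Gamma_i$ is locally a cone with vertex $\bar y_i$, both vectors $\pm(y_i^k-\bar y_i)$ are tangent to $\Gamma_i$ at $y_i^k$. They are thus orthogonal to $\hN_{\Gamma_i}(y_i^k)$, that is,
\begin{equation}\label{orth}
\langle\beta,\Phi_i(x^k)-\bar y_i\rangle=\langle\beta,\eta_i^k\rangle\qquad\mbox{for all }\beta\in\hN_{\Gamma_i}(y_i^k).
\end{equation}
Hence $\psi(x^k)=O(r_k)$, and Lemma \ref{scalar} gives $p^k\in\F_q$ with $\|p^k-x^k\|=O(r_k)$. Define
\[
L_k(x):=\sum_{i\in\bar I_g}g_i^+(x^k)g_i(x)+\langle h(x^k),h(x)\rangle+\sum_{i=1}^l\langle\eta_i^k,\Phi_i(x)-\bar y_i\rangle .
\]
Then $L_k(x^k)=r_k^2$ by \eqref{orth}, and $L_k(p^k)\le0$ because $\eta_i^k\in{\rm cone}(B_i)$. The coefficients of $L_k$ have norm at most $r_k$. Continuity of the derivatives of the smooth terms, and the subgradient inequality for the convex terms, give
\[
r_k^2\le L_k(x^k)-L_k(p^k)\le\langle w^k,x^k-p^k\rangle+o(r_k\|x^k-p^k\|)=o(r_k^2),
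\]
which is impossible.
\BOX

Some assumption on $g$ is needed in both theorems. The next example also shows that Theorem \ref{main} cannot be obtained in full generality from an error bound.

\begin{example}\rm
Let $E:=\{0\}\cup\{2^{-k}:k\ge0\}$ and $\phi(x):=d_E(x_1)-|x_2|$ on $\R^2$. Put $g:=\min\{\phi,8^{-k}\}$ on the strip $2^{-k}<x_1<2^{1-k}$, $k\ge1$, and $g:=\phi$ elsewhere. Since $\phi\le0$ on the edges of the strips, $g$ is Lipschitz. Near any $x\ne0$, it equals $\phi$ or the minimum of $\phi$ and a constant. So each $v\in\partial g(x)$ is zero or has $|v_2|=1$. A sequence of such subgradients tending to zero is eventually zero, and thus the system $g(x)\le0$ satisfies MPDC-RCPLD at $0$. However, $\F=\{\phi\le0\}$ and $\phi$ is $\sqrt2$-Lipschitz. At $x^k=(3\cdot2^{-k-1},0)$ we therefore have $d_\F(x^k)\ge2^{-k-1}/\sqrt2$, while $g(x^k)=8^{-k}$. The error bound fails.
\end{example}

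\section{Application to complementarity systems}

Let $G,H:\R^d\to\R^p$ be smooth, and let $\bar x$ lie in the solution set $\F_E$ of
\[
g(x)\le0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0 .
\]
Near $\bar x$, the $i$th complementarity constraint is the equation $G_i=0$ if $H_i(\bar x)>0$, and the equation $H_i=0$ if $G_i(\bar x)>0$. For the other indices it reads $(G_i,H_i)\in\Omega_E:=(\R_+\times\{0\})\cup(\{0\}\times\R_+)$. MPEC-RCPLD is Definition \ref{rcpld} for this local description, with signed coordinate vectors as generators \cite[Section 5.1]{XY}.

Guo et al.\ \cite[Theorem 5.1]{GZL} derived the error bound from MPEC-RCPLD and strict complementarity, and \cite{XY} asks whether the second assumption can be dropped. Since $d_{\Omega_E}(a,b)\le\sqrt2\,|\min\{a,b\}|$, Theorem \ref{full} shows that it can.

\begin{corollary}
If each $g_i$ is smooth or convex and MPEC-RCPLD holds at $\bar x$, then for some $\alpha\ge0$ and all $x$ near $\bar x$,
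\[
d_{\F_E}(x)\le\alpha\big(\|g^+(x)\|+\|h(x)\|+\|\min\{G(x),H(x)\}\|\big).
\]
\end{corollary}

Andreani et al.\ \cite{ARS} obtain an error bound tailored to complementarity constraints from conditions of quasinormality type. Their work may overlap with this corollary, and we claim no priority for this special case.

\section{Conclusions}

Once the equality constraints are projected out and the disjunctive sets are handled through nearest points, all that is needed from MPDC-RCPLD(ii) is the inequality of Lemma \ref{key}. It gives the M-stationarity theorem of Xu and Ye in two short steps. It also gives their piecewise error bound, and an error bound under MPDC-RCPLD alone when each $g_i$ is smooth or convex. We have not decided whether this last result extends to all regular $g_i$.

\end{document}
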